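\documentclass[a4paper,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\lcp}{\operatorname{lcp}}

\begin{document}
\title{The Price of the Order in Generalization\\ via $\alpha$-Mutual Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Generalization bounds based on Sibson's $\alpha$-mutual information depend better on the confidence as $\alpha$ grows. We determine what a larger order costs on one-dimensional problems. For fixed $n$ and fixed non-integer $\alpha>1$, the least worst-case information needed to output an interior point of $n$ samples from an ordered set of size $N$ is $\bigl(\frac{\alpha-r}{\alpha-1}+o(1)\bigr)\log^{(m)}N$ as $N\to\infty$. Here $m=\lceil n/\lfloor\alpha\rfloor\rceil$ is the number of iterated logarithms and $r=n-(m-1)\lfloor\alpha\rfloor$. The same law governs proper learning of thresholds with a fixed number of training mistakes. We then consider $\alpha\ge2$ and any binary class of Littlestone dimension $d$. To certify an approximate empirical risk minimizer at a fixed small accuracy, on all realizable distributions, the bound of Esposito, Gastpar and Issa needs $\Omega(\min_{m\ge1}\{\alpha(m-1)+\log^{(m)}d\})$ samples, even if the algorithm is improper. Thresholds attain this up to an absolute constant. For large $d$ the order therefore multiplies the sample size, which becomes $\Theta(\alpha\log^*d)$ for thresholds.
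\end{abstract}

\section{Introduction}
Consider a learning algorithm $\A$ that receives a sample $S$ of $n$ independent examples from a distribution $P$ and is evaluated with the $0$--$1$ loss. Fix $\alpha>1$ and put $\gamma=\alpha/(\alpha-1)$. Esposito, Gastpar and Issa \cite[Cors.~4 and 5]{EGI} proved that the gap between the true and empirical errors of $\A(S)$ exceeds $\eta\in(0,1)$ with probability at most
\begin{equation}\label{eq:egi}
\exp\Bigl(\tfrac1\gamma\bigl(I_\alpha(S;\A(S))+\log2-2n\eta^2\bigr)\Bigr),
\end{equation}
where $I_\alpha$ is Sibson's mutual information. This probability is at most $\delta$ once
\begin{equation}\label{eq:cert}
n\ge\frac{I_\alpha(S;\A(S))+\log2+\gamma\log(1/\delta)}{2\eta^2}.
\end{equation}
They note the trade-off between $\gamma$ and $I_\alpha$, and compare \eqref{eq:cert} with the sample complexity given by the VC dimension. Our question is how small $I_\alpha$ can be when the algorithm is designed for the order $\alpha$. The answer says how far \eqref{eq:cert} can be improved by choosing the algorithm and the order together.

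Lower bounds are known at order one. Proper consistent learners of thresholds on $N$ points need $\Omega(\log\log N)$ Shannon information \cite{BMNSY,NSY}. For arbitrary learners and fixed $n$, Livni and Moran \cite{LM} obtain a bound of roughly $\log^{(n+1)}N$, which forces $n=\Omega(\log^*N)$. In the other direction, finite Littlestone dimension implies finite Shannon information \cite{PNG}. The lower bounds pass to all $\alpha>1$ by monotonicity, but they do not depend on $\alpha$. Under approximate differential privacy, thresholds need $\widetilde\Theta(\log^*N)$ samples \cite{BNSV,ALMM,KLMNS,CLNSS}; see \cite{NG,SCP} for recent work. Approximate privacy does not by itself control $I_\alpha$, which is sensitive to arbitrarily rare outputs.

We show that, for non-integer $\alpha$, every $\lfloor\alpha\rfloor$ samples remove exactly one logarithm from the information cost of the interior point problem, and we find the leading constant (Theorem~\ref{thm:main}). We transfer this law to thresholds (Corollary~\ref{cor:mistakes}). For $\alpha\ge2$ we extend the lower bound, with constant-factor losses in the number of logarithms, to all classes and to improper learners (Theorem~\ref{thm:ldim}). Finally, at constant accuracy, we determine the best sample size that \eqref{eq:cert} can certify for thresholds, uniformly in $\alpha\ge2$ (Corollary~\ref{cor:sample}).

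Three of our tools come from the privacy literature. The lower bound uses the random-prefix reduction of Bun, Nissim, Stemmer and Vadhan \cite{BNSV}, a form of which also appears in \cite{SCP}. Our algorithm is a deterministic version of TreeLog \cite{KLMNS}. The idea of following a random branch of a shattered tree and locating its deepest accurately predicted block is taken from Fioravanti et al.\ \cite{FHMST}. The new ingredients are the analyses of $I_\alpha$, chiefly Lemma~\ref{lem:upper}, which show that the losses on the two sides agree exactly.

\section{Background and Definitions}
All alphabets are finite; on an infinite domain, the lower bounds apply after restriction to a finite subset. We write $[N]=\{0,\dots,N-1\}$, and $\log^{(m)}$ is the $m$-fold natural logarithm. For non-asymptotic statements, let $\lambda(x)=\max\{1,\log_2x\}$ and let $\lambda_m$ be its $m$-fold iterate, with $\lambda_0(x)=x$. Then $\lambda_m(2x)\le2\lambda_m(x)$ for $x\ge1$, and $\log^*x$ is the least $m$ with $\lambda_m(x)=1$. The letter $C$ denotes an absolute constant that may change from line to line.

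\subsection{Sibson's $\alpha$-Mutual Information}
\begin{dfn}
Let $S\sim Q$, and let $\A(w|s)$ be the probability that $\A$ outputs $w$ on input $s$. For $1<\alpha<\infty$, set $I_\alpha(S;\A(S))=\gamma\log V(Q,\A)$, where
\[
V(Q,\A)=\sum_w\Bigl(\sum_sQ(s)\A(w|s)^\alpha\Bigr)^{1/\alpha}\ge1 .
\]
\end{dfn}
This is the usual closed form \cite{Verdu,EGIsurvey}. The quantity $I_\alpha$ is nondecreasing in $\alpha$, does not increase under post-processing, and is at most the logarithm of the number of possible outputs. For deterministic $\A$ we have $V(Q,\A)=\sum_wQ(\A=w)^{1/\alpha}$.

\subsection{Learning Theory}
For $h:\mathcal X\to\{0,1\}$, let $L_P(h)$ and $L_S(h)$ be its true and empirical errors. A distribution or sample is \emph{realizable} if some member of the class $\Hc$ has zero error on it. An algorithm is \emph{proper} if its outputs lie in $\Hc$.

The \emph{Littlestone dimension} of $\Hc$ is the largest $d$ for which there are points $x_s$, indexed by binary strings $s$ of length less than $d$, such that for every $c\in\{0,1\}^d$ the examples
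\begin{equation}\label{eq:branch}
(x_{c_1\dots c_{i-1}},c_i),\qquad i=1,\dots,d,
\end{equation}
are realizable. The class $\T_N$ of thresholds on $[N]$ consists of $h_w(x)=\mathbf 1\{x\ge w\}$ for $0\le w\le N$. It has VC dimension $1$ and Littlestone dimension $\lfloor\log_2(N+1)\rfloor$.

\begin{dfn}
A randomized map $\A:[N]^n\to[N]$ is an \emph{interior point algorithm} if, on every input $s$, it satisfies $\min s\le\A(s)\le\max s$ with probability at least $1/4$. Let
\[
\mathsf I_\alpha(n,N)=\inf_{\A}\ \sup_P\ I_\alpha(S;\A(S)),\qquad S\sim P^n,
\]
where $\A$ ranges over these algorithms and $P$ over all distributions on $[N]$.
\end{dfn}

\section{Main Results}
\begin{theorem}\label{thm:main}
Fix $n\ge1$ and a non-integer $\alpha>1$. Write $n=(m-1)\lfloor\alpha\rfloor+r$ with $1\le r\le\lfloor\alpha\rfloor$. As $N\to\infty$,
\begin{equation}\label{eq:main}
\mathsf I_\alpha(n,N)=\frac{\alpha-r}{\alpha-1}\log^{(m)}N+O\bigl(\log^{(m+1)}N\bigr).
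\end{equation}
The implied constant depends on $n$ and $\alpha$. The upper bound is achieved by a deterministic algorithm that never fails.
\end{theorem}
For example, with six samples the leading terms at orders $1.5$, $2.5$, $3.5$ and $6.5$ are
\[
\log^{(6)}N,\quad \tfrac13\log^{(3)}N,\quad \tfrac15\log\log N,\quad \tfrac1{11}\log N .
\]
We prepare the two halves of the proof separately.

\subsection{The Lower Bound}
The starting point is that an algorithm with small $I_\alpha$ cannot reveal a value known to fewer than $\alpha$ of its samples.

\begin{dfn}
Let $\theta_1,\dots,\theta_m\ge0$. A randomized map $\B$ on $[M]^m$ is \emph{$(K;\theta_1,\dots,\theta_m)$-limited} if, for every $i$, every value of the arguments other than $x_i$, and every nonempty $U\subseteq[M]$,
\[
\sum_w\max_{x_i\in U}\B(w|x_1,\dots,x_m)\le K|U|^{\theta_i}.
\]
\end{dfn}
Taking $|U|=1$ shows that $K\ge1$. The property is preserved by post-processing, by mixtures with input-independent weights, by replacing each argument with a function of that argument, and by fixing an argument and dropping its exponent.

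\begin{lemma}\label{lem:group}
Let $(R_x)_{x\in[M]}$ be distributions such that $I_\alpha(S;\A(S))\le I$ whenever $S\sim P^n$ with $P$ in their convex hull. Fix $\iota:\{1,\dots,n\}\to\{1,\dots,m\}$ and put $n_i=|\iota^{-1}(i)|$. Let $\B(x_1,\dots,x_m)$ run $\A$ on independent examples $Z_l\sim R_{x_{\iota(l)}}$, $l=1,\dots,n$. Then $\B$ is $(m^{n/\alpha}e^{I/\gamma};n_1/\alpha,\dots,n_m/\alpha)$-limited.
\end{lemma}
\begin{proof}
Fix $i$, $U$ and the other arguments, and take
\[
P=\frac1m\Bigl(\sum_{i'\ne i}R_{x_{i'}}+\frac1{|U|}\sum_{x\in U}R_x\Bigr).
\]
For each $x_i\in U$, the law of $(Z_1,\dots,Z_n)$ is pointwise at most $m^n|U|^{n_i}P^n$. By Jensen's inequality,
\[
\B(w|x_1,\dots,x_m)^\alpha\le m^n|U|^{n_i}\sum_sP^n(s)\A(w|s)^\alpha .
\]
The right side does not depend on $x_i$. Take $\alpha$-th roots and sum over $w$.
\end{proof}

\begin{lemma}\label{lem:elim}
If an interior point algorithm $\B:[N]^m\to[N]$ is $(K;\theta_1,\theta,\dots,\theta)$-limited with $\theta_1\le\theta<1$, then
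\[
\lambda_{m-1}(N)\le\frac{8}{1-\theta}\,(8K)^{1/(1-\theta_1)}\log_2(8mK).
\]
\end{lemma}
\begin{proof}
Put $b=\lceil(8mK)^{1/(1-\theta)}\rceil$. We first remove one argument from a limited algorithm $\B$ with $k\ge2$ arguments in $[b^D]$.

View numbers as strings of $D$ digits in base $b$, and let $\lcp$ denote the length of the longest common prefix. Draw $z\in[b^D]$ uniformly. For $j\in[D]$, let $z^{j}$ consist of the first $j$ digits of $z$ followed by zeros. On input $j_1,\dots,j_{k-1}\in[D]$, the new algorithm computes
\[
w=\B(z^{j_1},\dots,z^{j_{k-1}},z)
\]
and returns $\min\{\lcp(w,z),D-1\}$. By the closure properties, it is limited with the same $K$ and the remaining exponents.

Let $j_-$ and $j_+$ be the least and greatest inputs. If $w$ is an interior point, then $z^{j_-}\le w\le z$, so the output is at least $j_-$. The output exceeds $j_+$ only if $w$ and $z$ agree in digit $j_++1$. Condition on all other digits of $z$. The first $k-1$ arguments are then fixed, the last is uniform on a set of size $b$, and the $b$ corresponding sets of agreeing outputs are disjoint. Agreement therefore has probability at most $Kb^{\theta-1}\le1/(8m)$. This bounds the loss in success probability.

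Now put $T_0=\lfloor(8K)^{1/(1-\theta_1)}\rfloor+1$ and $T_{k+1}=b^{T_k}$. Suppose that $N\ge T_{m-1}$. Restrict $\B$ to $[T_{m-1}]$, clipping its output, and remove $m-1$ arguments. The resulting algorithm on $[T_0]$ returns its single input with probability at least $1/8$. Hence $T_0/8\le KT_0^{\theta_1}$, contrary to the choice of $T_0$. So $N<T_{m-1}$.

With $\beta=\log_2b\ge3$ we have $\lambda(2\beta T_{k+1})\le2\beta T_k$, and thus $\lambda_{m-1}(N)\le2\beta T_0$. Finally, use $T_0\le2(8K)^{1/(1-\theta_1)}$ and $\beta\le\frac2{1-\theta}\log_2(8mK)$.
\end{proof}

\subsection{The Upper Bound}
Fix an integer $t\ge1$ and put $D=\lceil\lambda(N)\rceil$. Identify $[N]$ with an initial segment of the leaves of the complete binary tree of depth $D$. We identify a node $v$ with the set of leaves below it and write $|v|$ for its depth. A node is \emph{heavy} if it contains more than $t$ input points, counted with multiplicity.

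The algorithm $\A_n$ treats its input as a multiset and selects a node $v$ by the first rule that applies. Ties are broken in a fixed order.
\begin{enumerate}
\item If $n\le t$, take the deepest node containing all the points.
\item If there is a heavy leaf, or a node with two heavy children, take such a node.
\item Otherwise the heavy nodes form a path from the root to an internal node $u$. Pick a leaf $z\in u$, and let $J$ consist of the $n-t$ smallest values of $\lcp(x,z)$ over the input points $x$. Compute $j=\A_{n-t}(J)$ on the domain $[D]$, and take the ancestor of $z$ at depth $j$.
\end{enumerate}
If $v$ is a leaf, the algorithm outputs it. Otherwise it outputs the least interior point among the extreme leaves of the two children of $v$, of which there are at most four.

In rule 3, the node $u$ contains more than $t$ points, while each of its children, and each sibling of a node on the heavy path, contains at most $t$. This gives three facts:
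\begin{itemize}
\item[(a)] $\max J=|u|$, so $J$ is a multiset in $[D]$;
\item[(b)] every value occurs at most $t$ times in $J$;
\item[(c)] $J$ does not depend on the choice of $z\in u$.
\end{itemize}
Indeed, $J$ consists of the values below $|u|$, which do not depend on $z$, together with between $1$ and $t$ copies of $|u|$.

The algorithm is always correct. Whenever $v$ is internal, one of its children contains some but not all of the points, and then an extreme leaf of that child is an interior point. This is clear in rules 1 and 2. In rule 3, induction gives $\min J\le j\le|u|$. The child of $v$ containing $z$ then holds an input point, since both children of $u$ do, and it misses a point with $\lcp(x,z)=\min J$.

Write $W_n(N)=\sup_PV(P^n,\A_n)$ for this algorithm on $[N]$.

\begin{lemma}\label{lem:upper}
Suppose that $\rho=(t+1)/\alpha\in(1,3]$, and let $n=(m-1)t+r$ with $1\le r\le t$. Then
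\begin{equation}\label{eq:upper}
W_n(N)\le\Bigl(\frac{C}{\rho-1}\Bigr)^{m}W_r\bigl(\lceil\lambda_{m-1}(N)\rceil\bigr).
\end{equation}
Moreover $W_r(M)\le M$, and $W_r(M)=O_\alpha(M^{1-r/\alpha})$ if $r<\alpha$.
\end{lemma}
The proof compares the path chosen by the sample with paths determined by $P$. Along each of these, the $t$ discarded points and one retained point all lie in the same subtree. Together they supply the exponent $\rho>1$ that makes the sum over paths converge.

\begin{proof}
\emph{Step 1: the base case.} The bound $W_r(M)\le M$ is immediate. Each node accounts for at most four outputs, and $x\mapsto x^{1/\alpha}$ is subadditive. So, here and below, we may replace the output by the selected node at the cost of a factor $4$. Under rule 1, the node $v$ is selected with probability at most $P(v)^r$. If $r<\alpha$, concavity gives $\sum_{|v|=j}P(v)^{r/\alpha}\le2^{j(1-r/\alpha)}$. Summing over $j\le\lceil\lambda(M)\rceil$ proves the last claim.

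\emph{Step 2: Poisson sampling.} For a finite measure $\mu$, let $\pi_\mu$ be the law of the multiset $s$ whose multiplicities $s(x)$ are independent Poisson variables with means $\mu(x)$. Define
\[
\Psi_n(N)=\sup_\mu\sum_w\pi_\mu\bigl(|s|=n,\ \A_n(s)=w\bigr)^{1/\alpha}.
\]
Given $|s|=n$, the multiset is an i.i.d.\ sample from the normalization $P$ of $\mu$. Taking total mass $n$ gives $\pi_\mu(|s|=n)\ge1/(e\sqrt n)$. Since $n\le3m\alpha$, we obtain
\begin{equation}\label{eq:poisson}
\Psi_n(N)\le W_n(N)\le C\sqrt m\,\Psi_n(N).
\end{equation}
If $\nu'$ is obtained by multiplying a measure $\nu$ by $\xi>0$ on a set $Y$, then for every multiset $J$,
\begin{equation}\label{eq:tilt}
\pi_\nu(J)=e^{(\xi-1)\nu(Y)}\,\xi^{-J(Y)}\,\pi_{\nu'}(J).
\end{equation}
We will prove that, for $n>t$,
\begin{equation}\label{eq:rec}
\Psi_n(N)\le\frac C{\rho-1}\bigl(m^3+\Psi_{n-t}(D)\bigr).
\end{equation}
Iterating \eqref{eq:rec} $m-1$ times leads to the domain size $\lceil\lambda_{m-1}(N)\rceil$. Together with \eqref{eq:poisson} and $W_r\ge1$, this gives \eqref{eq:upper}, because the powers of $m$ are absorbed in $C^m$. Fix $\mu$ for the rest of the proof.

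\emph{Step 3: the contribution of rule 2.} Let $q_v=P(v)$ for a leaf. For an internal node, let $q_v$ be the smaller of the $P$-masses of its children. Rule 2 selects $v$ with probability at most $\binom n{t+1}q_v^{t+1}\le(emq_v)^{t+1}$, so it contributes at most $(em)^\rho\sum_vq_v^\rho$.

The leaves contribute at most $1$ to the last sum. For $p\ge q$ we have $(p+q)^\rho-p^\rho-q^\rho\ge(2^\rho-2)q^\rho$, since the left side increases with $p$. Apply this at every internal node, with $p$ and $q$ the masses of its children, and telescope. The internal nodes then contribute at most $1/(2^\rho-2)$. This accounts for the first term of \eqref{eq:rec}.

\emph{Step 4: rule 3 along one segment.} Put $a(v)=\mu(v)/t$. A node of positive mass has \emph{level} $k\in\mathbb Z$ if $2^{k-1}<a(v)\le2^k$. A \emph{segment} is a connected component of the set of nodes of one level. It is a path, since a node cannot share its level with both of its children. For a segment $\sigma$, denote its top and bottom nodes by $\sigma^+$ and $\sigma^-$, and fix a leaf $z_\sigma\in\sigma^-$. Distinct segments of the same level have disjoint bottom nodes.

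The leaves are partitioned into $\sigma^-$ and the subtrees hanging off the path from the root to $\sigma^-$. Call these the \emph{pieces} of $\sigma$, and let $y_\sigma$ be the largest value of $a$ on a piece.

Fix $\sigma$, of level $k$. Let $G_{\sigma,j}$ be the event that $|s|=n$, rule 3 applies, $u\in\sigma$ and $\A_{n-t}(J)=j$. On this event, fact (c) lets us take $z=z_\sigma$, so $\sigma$ and $j$ determine the selected node. Hence rule 3 contributes at most $\sum_\sigma\sum_j\pi_\mu(G_{\sigma,j})^{1/\alpha}$.

Let $\nu$ be the image of $\mu$ under $x\mapsto\lcp(x,z_\sigma)$. The image of $s$ has law $\pi_\nu$. Put $H=\{|\sigma^+|,\dots,D\}$, so that $\nu(H)=\mu(\sigma^+)\le2^kt$. Let $Y$ be the set of depths corresponding to a largest piece. It is either a single depth or $\{|\sigma^-|,\dots,D\}$, and $\nu(Y)=ty_\sigma$.

On $G_{\sigma,j}$ the image of $s$ is $J+J'$, where $J'$ consists of $t$ points of $H$. By facts (a) and (b), $J$ belongs to the family $\mathcal J_j$ of multisets in $[D]$ that satisfy
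\[
|J|=n-t,\quad \A_{n-t}(J)=j,\quad J(H)\ge1,\quad J(Y)\le t .
\]
We have $\pi_\nu(J+J')\le\pi_\nu(J)\prod_i\nu(i)^{J'(i)}/J'(i)!$. Summing over $J'$ by the multinomial theorem gives
\begin{equation}\label{eq:discard}
\pi_\mu(G_{\sigma,j})\le\frac{\nu(H)^t}{t!}\,\pi_\nu(\mathcal J_j)\le(e2^k)^t\,\pi_\nu(\mathcal J_j).
\end{equation}

We now rescale $\nu$ twice using \eqref{eq:tilt}. Let $g(y)=1$ for $y\le1$ and $g(y)=ye^{1-y}$ for $y>1$; this function is nonincreasing. If $y_\sigma>1$, multiply $\nu$ by $1/y_\sigma$ on $Y$. Since $J(Y)\le t$, the factor in \eqref{eq:tilt} is at most $g(y_\sigma)^t$. Next, if $k<0$, multiply by $2^{-k}$ on $H$. The mass of $H$ before this step is at most $2^kt$, and $J(H)\ge1$, so the factor is at most $e^t2^k$.

The resulting measure $\nu''$ does not depend on $j$. Deleting its mass at depth $D$ only increases the probability of each multiset in $[D]$. Therefore $\sum_j\pi_{\nu''}(\mathcal J_j)^{1/\alpha}\le\Psi_{n-t}(D)$. Since $1/2<t/\alpha<3$, inequality \eqref{eq:discard} yields
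\begin{equation}\label{eq:segment}
\sum_j\pi_\mu(G_{\sigma,j})^{1/\alpha}\le e^6f(k)\sqrt{g(y_\sigma)}\;\Psi_{n-t}(D),
\end{equation}
where $f(k)=2^{k\rho}$ for $k\le0$ and $f(k)=2^{3k}$ for $k>0$.

\emph{Step 5: summing over segments.} Fix an integer $i\ge0$. We claim that there are at most $2^{i+2-k}$ segments of level $k$ with $y_\sigma\le2^i$, and none if $k>i$. The second statement follows from $y_\sigma\ge a(\sigma^-)>2^{k-1}$.

For the first, assume that such a segment exists. Let $v$ be a deepest node with $a(v)>2^i$, or the root if there is no such node. In the former case $v$ lies in no piece of any such segment, so it is a proper ancestor of all their bottom nodes. Its children have $a\le2^i$. In both cases, then, $v$ contains all these bottom nodes and $a(v)\le2^{i+1}$. They are disjoint and each has $a>2^{k-1}$, which proves the claim.

Group the segments by the least $i\ge0$ with $y_\sigma\le2^i$, so that $g(y_\sigma)\le g(2^{i-1})$. Then $\sum_\sigma f(k)\sqrt{g(y_\sigma)}$ is at most
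\[
\sum_{i\ge0}2^{i+2}\sqrt{g(2^{i-1})}\Bigl(\sum_{k\le0}2^{k(\rho-1)}+\sum_{k=1}^i4^k\Bigr)\le\frac C{\rho-1},
\]
because $g(2^{i-1})$ decays doubly exponentially in $i$. With \eqref{eq:segment}, this proves \eqref{eq:rec}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $t=\lfloor\alpha\rfloor$, so that $t<\alpha<t+1$ and $\rho\in(1,2)$. Note that $\gamma(1-r/\alpha)=(\alpha-r)/(\alpha-1)$ and $\log\lambda_{m-1}(N)=\log^{(m)}N+O(1)$. Lemma~\ref{lem:upper} then gives the upper bound, with error term $O(1)$.

For the lower bound, let $\A$ be an interior point algorithm with $\sup_PI_\alpha=I$. We may assume that $I\le\gamma\log^{(m)}N$, since otherwise there is nothing to prove. Apply Lemma~\ref{lem:group} with $R_x$ the point mass at $x$ and group sizes $r,t,\dots,t$. This produces an interior point algorithm on $m$ points that is $(K;r/\alpha,t/\alpha,\dots,t/\alpha)$-limited, with $\log K=I/\gamma+O(1)$. Taking logarithms in Lemma~\ref{lem:elim} gives
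\[
\log^{(m)}N\le\frac{I}{\gamma(1-r/\alpha)}+O\bigl(\log^{(m+1)}N\bigr).\qedhere
\]
\end{proof}

\begin{remark}
For an integer $\alpha\ge2$, apply Theorem~\ref{thm:main} at the orders $\alpha\pm\frac12$. By monotonicity, $\mathsf I_\alpha(n,N)$ is $\Omega(\log^{(\lceil n/(\alpha-1)\rceil)}N)$ and $O(\log^{(\lceil n/\alpha\rceil)}N)$. We do not determine the exact number of logarithms at these orders.
\end{remark}

\section{Applications}
We first transfer Theorem~\ref{thm:main} to learning, through the correspondence between thresholds and interior points from \cite{BNSV}. We will use the following union bound. If $w$ is obtained by applying $\A_{n'}$ to some $n'$ of the $n$ unlabeled sample points, chosen in any way, then
\begin{equation}\label{eq:select}
\sum_w\mathbb P(w)^{1/\alpha}\le\binom n{n'}^{1/\alpha}W_{n'}(N).
\end{equation}

\begin{corollary}\label{cor:mistakes}
Fix a non-integer $\alpha>1$ and integers $k\ge0$ and $n\ge2k+2$. Consider proper algorithms for $\T_N$ that, on every realizable sample of size $n$, make at most $k$ training mistakes with probability at least $1/4$. The least value of $\sup_PI_\alpha(S;\A(S))$, with $P$ ranging over all distributions on $[N]\times\{0,1\}$, is given by the right side of \eqref{eq:main}, where now $2k+2=(m-1)\lfloor\alpha\rfloor+r$.
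\end{corollary}
\begin{proof}
Put $n'=2k+2$. For the upper bound, output $h_N$ if the sample is not realizable or has at most $k$ positive examples. Failing that, output $h_0$ if it has at most $k$ negative ones. Otherwise apply $\A_{n'}$ to the $k+1$ largest negative and the $k+1$ smallest positive points, obtaining $w$. One of $h_w$ and $h_{w+1}$ makes at most $k$ mistakes; output the first that does. By \eqref{eq:select}, $V\le2+2\binom n{n'}^{1/\alpha}W_{n'}(N)$.

For the lower bound, take $n'$ points in $[\lfloor N/2\rfloor]$. Keeping their positions in the sequence, replace each of the $k+1$ smallest points $x$ by $(2x,0)$ and each of the others by $(2x+1,1)$. Append $n-n'$ copies of $(0,0)$. This map is injective and produces realizable samples. If $h_w$ makes at most $k$ mistakes, then $\lfloor w/2\rfloor$ is an interior point. Clipping this value to $[\lfloor N/2\rfloor]$ gives an interior point algorithm.

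Given a law $P$ for the points, let $P'$ be the equal mixture of the laws of $(2X,0)$, $(2X+1,1)$ and $(0,0)$, where $X\sim P$. The constructed sample has law at most $3^n(P')^n$. So the new algorithm has $V\le3^{n/\alpha}V((P')^n,\A)$, and Theorem~\ref{thm:main} applies.
\end{proof}

For consistent learners ($k=0$), the leading term is $\log\log N$ when $1<\alpha<2$. It jumps to $\frac{\alpha-2}{\alpha-1}\log N$ for non-integer $\alpha>2$. From there, every $\lfloor\alpha\rfloor$ further mistakes remove two logarithms.

The next result allows any class and any output hypothesis, and it constrains the information only on realizable distributions. Let $q(n,m,t)$ be the probability that no bin receives more than $t$ balls when $n$ balls are thrown uniformly into $m$ bins.

\begin{theorem}\label{thm:ldim}
Let $\alpha\ge2$ and $t=\lfloor\alpha/2\rfloor$, and let $m$ be an integer with $mt\ge n$. Let $\Hc$ have Littlestone dimension $d\ge1$. Suppose that a possibly improper algorithm $\A$ satisfies, for every realizable $P$,
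\[
I_\alpha(S;\A(S))\le I,\qquad \mathbb P\bigl(L_P(\A(S))>\tfrac14\bigr)\le\tfrac12\,q(n,m,t).
\]
Then $\lambda_m(d)\le C\bigl(I+m\log(2m)\bigr)$.
\end{theorem}
\begin{proof}
Put $\kappa=\lceil8\log(8d)\rceil$ and $M=\lfloor d/\kappa\rfloor$. We may assume that $d$ is large enough that $M\ge\sqrt d$, since bounded $d$ is absorbed in $C$. Divide the first $M\kappa$ indices in \eqref{eq:branch} into consecutive blocks of length $\kappa$, numbered by $[M]$. Let $R_{c,j}$ be uniform on the examples of block $j$ along the branch $c$. For fixed $c$, every mixture of these distributions is realizable.

Define $\B(j_1,\dots,j_m)$ on $[M]^m$ as follows. Draw $c$ uniformly. Independently, draw $\iota:\{1,\dots,n\}\to\{1,\dots,m\}$ uniformly among the maps that take no value more than $t$ times. Run $\A$ on independent examples $Z_l\sim R_{c,j_{\iota(l)}}$, obtaining $h$. Return the largest $j$ with $L_{R_{c,j}}(h)\le1/4$, or $0$ if there is none.

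For fixed $c$ and $\iota$, Lemma~\ref{lem:group} applies with all $n_i\le\alpha/2$ and with $n/\alpha\le m$. Post-processing and averaging show that $\B$ is $(m^me^I;\frac12,\dots,\frac12)$-limited.

Fix $c$. Without the restriction on $\iota$, the sample would be i.i.d.\ from $P=\frac1m\sum_iR_{c,j_i}$. The restriction is an event of probability $q(n,m,t)$, so $L_P(h)\le1/4$ holds with probability at least $1/2$. In that case some block $j_i$ passes the test, and the output is at least $\min_ij_i$.

The hypothesis $h$ depends on $c$ only through the bits up to the end of block $\max_ij_i$. Each later bit is independent of $h$ and of the preceding bits, which determine the point it labels. On any later block, the error indicators of $h$ are therefore independent fair bits. By Hoeffding's inequality, that block passes with probability at most $e^{-\kappa/8}\le1/(8d)$. Hence the output exceeds $\max_ij_i$ with probability at most $1/8$.

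Thus $\B$ is an interior point algorithm. Lemma~\ref{lem:elim} gives $\lambda_m(M)\le C(I+m\log(2m))$, and $M\ge\sqrt d$ gives $\lambda_m(d)\le2\lambda_m(M)$.
\end{proof}

\begin{remark}\label{rem:q}
At most $n/t$ bins can be full at any time, so $q(n,m,t)\ge(1-n/(mt))^n$. Also, if $m\ge6n/t$, a union bound gives $q(n,m,t)\ge1-m2^{-t-1}$. Theorem~\ref{thm:ldim} therefore applies with $m=O(1+n/\alpha)$ in two regimes: when the failure probability is at most $\frac12e^{-\Omega(n)}$, and when it is at most $1/4$ and $\alpha\ge C\log(2n)$.
\end{remark}

We can now measure the reach of \eqref{eq:cert}. Let $n_\alpha(\Hc,\delta)$ be the least $n$ for which some algorithm, possibly improper, has both of the following properties:
\begin{itemize}
\item its empirical error is at most $1/8$ on every realizable sample of size $n$;
\item it satisfies \eqref{eq:cert} with $\eta=1/16$ for every realizable $P$.
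\end{itemize}
Define
\[
\phi_\alpha(d)=\min_{m\ge1}\bigl\{\alpha(m-1)+\lambda_m(d)\bigr\}.
\]

\begin{corollary}\label{cor:sample}
For all $\alpha\ge2$, all $0<\delta\le1/2$ and every class $\Hc$ of Littlestone dimension $d\ge1$,
\[
n_\alpha(\Hc,\delta)\ge\tfrac1C\bigl(\phi_\alpha(d)+\log(1/\delta)\bigr).
\]
For $\Hc=\T_N$ we also have $n_\alpha(\Hc,\delta)\le C(\phi_\alpha(d)+\log(1/\delta))$, and a deterministic proper algorithm achieves this.
\end{corollary}
\begin{proof}
\emph{Lower bound.} Let $I$ be the supremum of $I_\alpha$ over realizable $P$. Condition \eqref{eq:cert} gives $n\ge128\log(1/\delta)$, $n>177$ and $I+\log2\le n/128$. Apply \eqref{eq:egi} with $\eta=1/8$ and use $\gamma\le2$. It follows that $L_P(\A(S))>1/4$ has probability at most $e^{-3n/256}$ for every realizable $P$.

Put $t=\lfloor\alpha/2\rfloor\ge\alpha/4$. If $n\le t$, then $q(n,1,t)=1$, and Theorem~\ref{thm:ldim} with $m=1$ gives $\phi_\alpha(d)\le\lambda_1(d)\le Cn$.

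If $n>t$, take $m=\lceil200n/t\rceil\le201n/t$. By Remark~\ref{rem:q}, $q(n,m,t)\ge e^{-n/199}\ge2e^{-3n/256}$. Theorem~\ref{thm:ldim} gives $\lambda_m(d)\le Cn^2$, and hence $\lambda_{m+1}(d)\le Cn$. Since $\alpha m\le804n$, we again get $\phi_\alpha(d)\le Cn$.

\emph{Upper bound.} Let $m$ attain the minimum in $\phi_\alpha(d)$. Take $n=\lceil C_1(\phi_\alpha(d)+\log(1/\delta))\rceil$ with $C_1$ a large absolute constant. Output $h_N$ on samples that are not realizable.

If $m=1$, we use standard dyadic rounding. Output $h_0$ or $h_N$ if all labels agree. Otherwise let $a$ be the largest negative point and $b$ the smallest positive one. Output $h_w$, where $w\in(a,b]$ is divisible by the highest power of two, say $2^k$. This hypothesis is consistent, and $w$ is the only multiple of $2^k$ in $(a,b]$. If $h_c$ realizes $P$, then $c\in(a,b]$, so $w$ is $c$ rounded up or down to a multiple of $2^k$. There are thus at most $2\log_2N+4$ possible outputs under $P$. Hence $I_\alpha\le C\lambda_1(d)$, and \eqref{eq:cert} holds.

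If $m\ge2$, put $t=\lceil2\alpha\rceil-1$, so that $\rho\in[2,3]$. Put $n'=(m+1)t\le6\phi_\alpha(d)$, so that $n'\le n/8$. Output $h_N$ if there are fewer than $n'$ positive examples. Otherwise apply $\A_{n'}$ to the $n'$ smallest positive points, obtaining $w$, and output $h_w$. In both cases there are fewer than $n'$ mistakes. By Lemma~\ref{lem:upper} and \eqref{eq:select},
\[
V\le1+\binom n{n'}^{1/\alpha}C^{m+1}\lceil\lambda_m(N)\rceil .
\]
Since $\lambda(N)\le2d$ and $\gamma\le2\le\alpha$, it follows that
\[
I_\alpha\le n'\log(en/n')+C\bigl(m+\lambda_m(d)\bigr).
\]
For large $C_1$ the first term is at most $n/256$, and \eqref{eq:cert} holds.
\end{proof}

If $\alpha\ge\lambda(d)$, then $\phi_\alpha(d)=\lambda(d)$. For fixed $\alpha$, on the other hand, $\phi_\alpha(d)\sim\alpha\log^*d$ as $d\to\infty$. To see this, note that $m=\log^*d$ gives $\phi_\alpha(d)\le\alpha\log^*d+1$. Any minimizer $m$ then has $\lambda_m(d)\le\alpha\log^*d+1$, so $m\ge\log^*d-\log^*(\alpha\log^*d+1)$.

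The trade-off in \eqref{eq:cert} is thus lopsided for thresholds on a large domain. Raising the order above $2$ saves less than a factor of two in the confidence term, while it multiplies the complexity term by $\Theta(\alpha)$, whichever algorithm is used. Table~\ref{tab} places these results beside the earlier ones. Corollary~\ref{cor:sample} is sharp as a statement about the Littlestone dimension; particular classes may need more samples.

\begin{table*}
\centering
\caption{Thresholds on $N$ points. Sample sizes are for constant accuracy and confidence.}
\label{tab}
\begin{tabular}{llll}
\toprule
Measure & Algorithms & Information at fixed $n$ & Sample size\\
\midrule
VC dimension & any empirical risk minimizer & & $\Theta(1)$\\
Shannon information \cite{BMNSY,NSY} & proper, consistent & $\Omega(\log\log N)$ & \\
Shannon information, PAC-Bayes \cite{LM} & any learner & $\widetilde\Omega(\log^{(n+1)}N)$ & $\Omega(\log^*N)$\\
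$I_\alpha$, $\alpha$ non-integer, all $P$ (Cor.~\ref{cor:mistakes}) & proper, at most $k$ mistakes & $(\frac{\alpha-r}{\alpha-1}+o(1))\log^{(m)}N$, $m=\lceil\frac{2k+2}{\lfloor\alpha\rfloor}\rceil$ & \\
$I_\alpha$, $\alpha\ge2$, realizable $P$ (Cor.~\ref{cor:sample}) & empirical error at most $1/8$ & & $\Theta(\phi_\alpha(\log_2N))$\\
\bottomrule
\end{tabular}
\end{table*}

\end{document}
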